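# Sharp Bounds on the Floquet Multipliers of 2-Cooperative Systems and Cooperative Rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The definition of a 2-cooperative system prescribes only the signs of the off-diagonal entries of the Jacobian. Does it nevertheless impose numerical constraints on the Floquet multipliers of a closed orbit? We answer this for time-invariant $C^1$ systems on open convex subsets of $\mathbb R^n$, $n\ge3$, that are 2-cooperative or are cooperative rings. The moduli of the multipliers log-majorize the squared moduli of the roots of an explicit polynomial. This polynomial depends only on $n$, the number of sign variations of the velocity, and the integral of the divergence over one period. The bound is attained for all values of these data. In particular, a closed orbit with no multiplier outside the closed unit disc multiplies volume by at most $(n-1)^{-2n}$ per period. We also determine exactly which multipliers occur in three-dimensional competitive systems.

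## 1 Introduction

Feedback loops in which each variable interacts monotonically with its neighbors on a ring are standard models of biological and electronic oscillators. Weiss and Margaliot (2021) arrived at them from a different direction. They call $\dot x=f(x)$ *$k$-cooperative* if its variational equation preserves the set of vectors with at most $k-1$ sign variations. For $k=2$ and $n\geq 3$, and also for $3\le k\le n-2$, they show that this amounts to the following pattern of the Jacobian $J$, with $\epsilon=(-1)^{k-1}$:

$$
J_{ij}\ge0\ \text{ if }|i-j|=1,\qquad \epsilon J_{1n},\ \epsilon J_{n1}\ge0,\qquad J_{ij}=0\ \text{ if }1<|i-j|<n-1. \tag{1}
$$

They also observe that the diagonal of $J$ is free, so the pattern cannot by itself decide stability.

Along a closed orbit, however, the velocity must pass through a cycle of orthants and return to where it started. In this paper, we ask what this forces on the Floquet multipliers when nothing is known about the sizes of the entries of $J$.

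Consider first $n=3$ and $\epsilon=-1$. After changing the sign of $x_2$, these are the three-dimensional competitive systems. It is classical that the nontrivial multipliers $\nu,\nu'$ of a closed orbit can be labeled so that $0<\nu'<\min\{1,\nu\}$. We prove that a pair of positive numbers occurs in this way if and only if

$$
(\nu')^{-1/6}\ \ge\ 1+\nu^{-1/6}. \tag{2}
$$

Thus every stable limit cycle of such a system has a multiplier that is at most $1/64$.

In dimension $n$, a closed orbit of a system satisfying (1) has a *level* $\ell$, which counts the sign changes of its velocity around the ring. Let $T$ be the minimal period and put $\delta:=\exp\big(\frac1{2n}\int_0^T\operatorname{div}f(x(t))\,dt\big)$. Let $\mu_1,\dots,\mu_n$ be the multipliers and $\xi_1,\dots,\xi_n$ the roots of

$$
(\xi+\delta)^n=(1+\delta)^n\,\xi^{\,n-\ell}, \tag{3}
$$

both ordered by decreasing modulus. Our main result is that

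$$
|\mu_1\cdots\mu_k|\ \ge\ |\xi_1\cdots\xi_k|^2\qquad\text{for }k=1,\dots,n. \tag{4}
$$

For all $n,\ell,\delta$, a single smooth system attains equality for every $k$. No irreducibility is assumed. Two consequences are:

- If no multiplier lies outside the closed unit disc, then $\int_0^T\operatorname{div}f\,dt\le-2n\log(n-1)$. The constant is optimal.
- If $\epsilon=1$, then $\mu_1>(1+\delta)^{2n/\ell}$. This quantifies, for rings, the instability of closed orbits in cooperative systems (Smith, 1995).

The qualitative Floquet theory of rings, including the strict gap after every second multiplier, is due to Mallet-Paret and Smith (1990), Fusco and Oliva (1990), and Mallet-Paret and Sell (1996). The closest quantitative results that we know need information on the size of the couplings. Mallet-Paret and Nussbaum (2013) bound the multipliers of a periodic delay equation from below, given a lower bound on the feedback coefficient. Sontag (2026) derives a separation rate for $k$-cooperative systems from upper and lower bounds on the Jacobian entries. Weakly unstable rotating waves have been analyzed in particular cooperative rings (Horikawa and Kitajima, 2009; Di Marco et al., 2016). For constant coefficients, frequency and damping are related by the secant criterion (Tyson and Othmer, 1978) and by spectral bounds for Markov generators (Kolchinsky et al., 2026). These do not apply to the time-varying linearization along an orbit.

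Our proof multiplies the corner entries of the variational equation by $w^{\pm1}$, with $w$ complex. From the resulting multipliers we build a superharmonic function on a strip. The rotation of the velocity places an affine obstacle beneath this function, and the obstacle problem has an explicit solution. Two ingredients have precedents. Lemma 3 is a continuous-time counterpart of the theorem of Kenyon et al. (2006) that the spectral curves of periodic dimer models are Harnack curves. The superharmonic function is an analogue of the star function of Baernstein (1974).

Section 2 collects the required Floquet theory. Section 3 constructs the superharmonic function, and Section 4 proves a bound for linear systems. Section 5 establishes (4), its sharpness, and its consequences. Section 6 lists some open questions.

For integers $p\le q$, the notation $k\in[p,q]$ means $k\in\{p,\dots,q\}$. The imaginary unit is $\mathrm i$. Eigenvalues and roots are listed with multiplicity, by decreasing modulus. Rings always have length $n\ge3$.

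## 2 Preliminaries

### 2.1 Sign variations and compound matrices

For a real vector $z$, let $s^-(z)$ be the number of sign changes after deleting the zero entries. Let $s^+(z)$ be the largest number obtainable by assigning signs to them.

The multiplicative compound $M^{(k)}$ is the matrix of $k\times k$ minors of $M$. Its eigenvalues are the products of $k$ eigenvalues of $M$. If $\dot\Phi=A\Phi$, then $\frac{d}{dt}\Phi^{(k)}=A^{[k]}\Phi^{(k)}$, where $A^{[k]}$ is the additive compound (Muldowney, 1990). An off-diagonal entry of $A^{[k]}$ vanishes unless its two index sets differ by exchanging one index $i$ for one index $j$. It then equals $(-1)^rA_{ij}$, where $r$ is the number of common indices between $i$ and $j$.

**Lemma 1.** *Let $A(t)$ be a real, continuous, $T$-periodic $N\times N$ matrix with transition matrix $\Phi$, and let $k\in[1,N-1]$. Suppose that $A^{[k]}(t)$ is Metzler for all $t$ and that $\int_0^TA^{[k]}dt$ is irreducible. Then, for every $t$, the eigenvalues of $M:=\Phi(t+T,t)$ satisfy $|\mu_k|>|\mu_{k+1}|$ and $\mu_1\cdots\mu_k>0$. Nonzero real vectors in the spectral subspace of $\mu_1,\dots,\mu_k$ have $s^+\le k-1$. Those in the complementary spectral subspace have $s^-\ge k$.*

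*Proof.* This is standard; compare Alseidi et al. (2019). Adding a multiple of the identity to $A^{[k]}$ and using the Peano–Baker series shows that $M^{(k)}$ is nonnegative and irreducible with positive diagonal. The Perron–Frobenius theorem gives the claims on the eigenvalues. It also shows that the dominant $k$-dimensional subspaces of $M$ and of its transpose have positive Plücker coordinates.

Nonzero vectors in such a subspace have $s^+\le k-1$, and nonzero vectors orthogonal to it have $s^-\ge k$ (Gantmacher and Krein, 2002, Ch. V). The complementary spectral subspace of $M$ is orthogonal to the dominant subspace of the transpose. ∎

### 2.2 Linear rings

We unroll the ring and consider

$$
\dot z_j=a_j(t)z_{j-1}+d_j(t)z_j+b_j(t)z_{j+1},\qquad j\in\mathbb Z. \tag{5}
$$

The coefficients are real, continuous, $T$-periodic in $t$, and $n$-periodic in $j$, with $a_j,b_j\ge0$.

**Definition 1.** Equation (5) is *closed* if no $a_j$ vanishes identically, or if no $b_j$ vanishes identically. A solution has *twist* $w\in\mathbb C\setminus\{0\}$ if $z_{j-n}=wz_j$ for all $j$.

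A solution with twist $w$ is determined by $(z_1,\dots,z_n)$. This vector solves a linear system whose matrix is tridiagonal apart from the entries $wa_1$ at $(1,n)$ and $b_n/w$ at $(n,1)$. For $w=\epsilon$, these are exactly the systems with pattern (1).

Write $\mu_1(w),\dots,\mu_n(w)$ for the multipliers. Their moduli are continuous in $w$ and unchanged by $w\mapsto\bar w$. Their product $\mathcal D:=\exp\int_0^T\sum_{j=1}^nd_j\,dt$ does not depend on $w$. A *Floquet solution* for $\mu$ is a nonzero solution with $z(t+T)=\mu z(t)$.

**Lemma 2.** *Let (5) be closed and let $w\neq0$ be real.*

*(a) If $k\in[1,n-1]$ and $(-1)^{k-1}w>0$, then $|\mu_k(w)|>|\mu_{k+1}(w)|$ and $\mu_1(w)\cdots\mu_k(w)>0$. In particular, no three multipliers have the same modulus.*

*(b) For $\ell\in[0,n]$ with $(-1)^\ell w>0$, let $E_\ell(w)$ be the space of real solutions belonging to $\mu_\ell(w)$ and $\mu_{\ell+1}(w)$, omitting the nonexistent multiplier if $\ell\in\{0,n\}$. Every nonzero $z\in E_\ell(w)$ satisfies, at all times,*

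$$
\ell-1\le s^-(z_1,\dots,z_n)\le s^+(z_1,\dots,z_n)\le\ell .
$$

*Two consecutive entries of $z$ never vanish together. If $\ell\in\{0,n\}$, no entry ever vanishes.*

*Proof.* For $k$ as in (a), the corner entries appear in the additive compound with the factor $(-1)^{k-1}$, so the compound is Metzler. Any $k$-subset of a cycle can be carried to any other by moving elements, in one fixed direction, to vacant neighboring sites. Hence the integral of the compound is irreducible.

Lemma 1 gives (a). Applied with $k=\ell\pm1$, it gives the inequalities in (b), which are trivial when the corresponding $k$ is outside $[1,n-1]$. If $z_0=z_1=0$, then $z_1=z_n=0$ and $s^+\ge s^-+2$, which is impossible. Shifting the index $j$ covers the other consecutive pairs. Finally, each of $s^+=0$ and $s^-=n-1$ excludes zero entries. ∎

For a real solution put $\hat z:=z_1-\mathrm i z_0$. For nonzero $z\in E_\ell(w)$ this never vanishes, and we define the *rotation angle*

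$$
\rho_\ell(w):=\lim_{N\to\infty}\frac1N\big[\arg\hat z(t)\big]_{t=0}^{t=NT}.
$$

If $\ell\in[1,n-1]$, then $z\mapsto\hat z(t)$ is a real isomorphism from $E_\ell(w)$ to $\mathbb C$. The curves $\hat z$ are therefore the solutions of a $T$-periodic planar linear system, so the limit exists and is independent of $z$. If $\ell\in\{0,n\}$, then $z_1$ never vanishes and $\rho_\ell(w)=0$.

## 3 Complex twists and a superharmonic function

Throughout this section (5) is closed. Write $\kappa=y+\mathrm i\theta$ and let $\Sigma$ be the strip $0<\theta<n$. For $k\in[1,n]$, define

$$
h(y,\theta):=\log|\mu_k(e^{\pi\kappa})|\qquad\text{when }k-1<\theta<k .
$$

This function extends continuously to the closure of each substrip. Its one-sided limits are

$$
h(y,k-)=\log|\mu_k(w)|,\qquad h(y,k+)=\log|\mu_{k+1}(w)|,\qquad w=(-1)^ke^{\pi y}. \tag{6}
$$

**Example 1.** For $\dot z_j=z_{j-1}$, the solutions with twist $w$ are spanned by $z_j=\zeta^{-j}e^{\zeta t}$ with $\zeta^n=w$. If $w=e^{\pi\kappa}$ and $k-1<\theta<k$, the root with the $k$th largest real part is $\zeta=e^{\pi\kappa/n}$. Hence $h=Te^{\pi y/n}\cos(\pi\theta/n)$ decreases in $\theta$, and $z_{j-1}/z_j=\zeta$ lies in the upper half-plane.

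Both properties hold in general.

**Lemma 3.** *(a) For every $y$, the function $h(y,\cdot)$ is strictly decreasing on $(0,n)\setminus\mathbb Z$. Consequently, for nonreal $w$ the multipliers have distinct moduli.*

*(b) Let $k-1<\theta<k$ and let $z$ be a Floquet solution for $\mu_k(e^{\pi\kappa})$. Then $z_j(t)\ne0$ and $\operatorname{Im}(z_{j-1}(t)/z_j(t))>0$ for all $j,t$.*

*Proof.* Join (5) to Example 1 by linear interpolation of the coefficients. Every equation on this path is closed.

(a) Take distinct rational nonintegers $\theta,\theta'\in(0,n)$, and choose a positive integer $N$ such that $N\theta$ and $N\theta'$ are even. Regard (5) as a ring of length $nN$ with the real twist $W:=e^{\pi Ny}$. Its solution space is the direct sum of the solution spaces of the original ring whose twists are the $N$th roots of $W$. These roots include $e^{\pi(y\pm \mathrm i\theta)}$ and $e^{\pi(y\pm \mathrm i\theta')}$.

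Suppose that $h(y,\theta)=h(y,\theta')$. If $\theta,\theta'$ lie in the same unit interval, these four twists are distinct. Otherwise, the multipliers in question have different indices. In either case the long ring has four multipliers of equal modulus, contrary to Lemma 2(a).

The sign of $h(y,\theta)-h(y,\theta')$ is therefore constant along the path. By Example 1, $h(y,\cdot)$ is strictly decreasing on the rational nonintegers. Continuity and density extend this to all nonintegers. For nonreal $w$ with $|w|=e^{\pi y}$, each interval $(k-1,k)$ contains one $\theta$ with $e^{\pi\kappa}\in\{w,\bar w\}$. This gives the second claim.

(b) Suppose first that $\theta$ is rational. Then $z$ and $\bar z$ are Floquet solutions of the long ring, with multipliers of equal modulus. They are independent because their twists on the original ring differ. Thus $\operatorname{Re}z$ and $\operatorname{Im}z$ span one of the planes in Lemma 2(b) for the long ring. No nontrivial real combination of them vanishes at both $j-1$ and $j$, so $z_j\neq0$ and $z_{j-1}/z_j\notin\mathbb R$. By (a), the multiplier stays simple along the path. The ratio therefore varies continuously, and Example 1 determines the sign of its imaginary part.

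Near an arbitrary point of a substrip, choose $z$ holomorphic in $\kappa$. For fixed $j,t$, the ratio $z_{j-1}(t)/z_j(t)$ is meromorphic and maps a dense set into the upper half-plane. Being open or constant, it maps the whole neighborhood into the open upper half-plane. Hence all $z_j(t)$ have the same zeros as functions of $\kappa$. Since $z(t)\ne0$, they have none. ∎

With $z$ as in Lemma 3(b), let $u(y,\theta):=[\arg z_1(t)]_0^T$. Then $h+\mathrm iu=\int_0^T\dot z_1/z_1\,dt$ is holomorphic in each substrip, so

$$
h_y=u_\theta,\qquad u_y=-h_\theta\ge0. \tag{7}
$$

The function $h$ may jump between substrips, but $u$ does not.

**Lemma 4.** *The function $u$ extends continuously to $\overline\Sigma$, and $u(y,k)=\rho_k((-1)^ke^{\pi y})$ for $k\in[0,n]$.*

*Proof.* Let $v:=\operatorname{Re}z$ and $q:=z_0/z_1$. We claim that $\hat v/z_1\notin(-\infty,0]$. If $\hat v=-sz_1$ with $s\ge0$, the real parts give $\operatorname{Re}z_1=0$. The imaginary parts then give $\operatorname{Im}q=-s$, contradicting Lemma 3(b). It follows that

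$$
\Big|Nu-[\arg\hat v]_0^{NT}\Big|\le2\pi\qquad\text{for all integers }N\ge1. \tag{8}
$$

Take a sequence of points in the substrips converging to $y+\mathrm ik$, and normalize the vectors $z(0)$. A subsequence of the solutions converges, locally uniformly in $t$, to a Floquet solution $z^*$ with twist $w=(-1)^ke^{\pi y}$. By (6) and Lemma 2(a), $z^*$ lies in the complexification of $E_k(w)$.

After multiplying all these solutions by one constant, we may assume that $v^*:=\operatorname{Re}z^*\ne0$. Then $\hat v^*$ never vanishes, so (8) passes to the limit for each fixed $N$. Dividing by $N$ and letting $N\to\infty$ shows that $u\to\rho_k(w)$ along the subsequence. The sequence was arbitrary, which proves the lemma. ∎

Now define

$$
S(y,\theta):=\int_0^\theta h(y,\theta')\,d\theta',\qquad K(y):=\frac{\pi}{4\cosh^2(\pi y/2)} .
$$

The kernel $K$ is positive and even, with integral one. It enters through the following mean value formula, which is proved in the Appendix.

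**Lemma 5.** *Let $F$ be continuous for $|\theta|\le1$ and harmonic for $|\theta|<1$, with $|F|\le Ce^{\lambda|y|}$ for some $\lambda<\pi$. Then*
$$F(0,0)=\tfrac12\int_{\mathbb R}\int_{-1}^1K(y)F(y,\theta)\,d\theta\,dy.$$

**Proposition 1.** *The function $S$ is continuous on $\overline\Sigma$ and has the following properties.*

*(a) It is concave in $\theta$, with $S(y,0)=0$ and $S(y,n)=\log\mathcal D$.*

*(b) It is convex in $y$, and $S_y=u$.*

*(c) It is superharmonic in $\Sigma$.*

*(d) For $k\in[1,n-1]$ and $w=(-1)^{k-1}$,*

$$
\log|\mu_1(w)\cdots\mu_k(w)|=\int_{\mathbb R}K(y)S(y,k)\,dy .
$$

*Proof.* By conjugation symmetry, $\int_{k-1}^kh\,d\theta$ is the mean of $\log|\mu_k|$ over the circle $|w|=e^{\pi y}$. Hence

$$
S(y,k)\text{ is the mean of }\log|\mu_1\cdots\mu_k|\text{ over }|w|=e^{\pi y}. \tag{9}
$$

Together with Lemma 3(a), this gives (a).

By Lemma 4, $u$ is continuous across the lines $\theta=k$ and vanishes on $\theta=0$. Integrating $h_y=u_\theta$ over a rectangle therefore gives $S(y_2,\theta)-S(y_1,\theta)=\int_{y_1}^{y_2}u\,dy$. By (7) and continuity, $u$ is nondecreasing in $y$. This proves (b).

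In each substrip, $\Delta S=u_y+h_\theta=0$. For a test function $\varphi\ge0$ on $\Sigma$, apply Green's formula in slightly narrowed substrips and pass to the limit. This yields

$$
\iint S\,\Delta\varphi=\sum_{k=1}^{n-1}\int\big(h(y,k+)-h(y,k-)\big)\varphi(y,k)\,dy\le0,
$$

which proves (c).

For (d), let $F(y,\theta)$ be the value of $\log|\mu_1\cdots\mu_k|$ at the twist $(-1)^{k-1}e^{\pi\kappa}$. For $|\theta|<1$, Lemmas 2(a) and 3(a) give $|\mu_k|>|\mu_{k+1}|$. Hence $\mu_1\cdots\mu_k$ is holomorphic and nonzero there, and $F$ is harmonic.

If $\zeta$ is an $n$th root of the twist, the substitution $z_j=\zeta^{-j}\tilde z_j$ removes the twist and replaces $a_j,b_j$ by $\zeta a_j,b_j/\zeta$. Grönwall's inequality, in both time directions, gives $|F|\le Ce^{\pi|y|/n}$. Now apply Lemma 5 and (9). ∎

## 4 Bounds for linear rings

### 4.1 An explicit comparison function

Fix $\ell\in[1,n-1]$. On $s>0$, the function $(1+s)^n/s^{n-\ell}$ decreases from $+\infty$ until $s_0:=(n-\ell)/\ell$ and then increases to $+\infty$. Denote its minimum by $c$. Let $X_1(w),\dots,X_n(w)$ be the roots of

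$$
(X-1)^n=c\,w\,X^{n-\ell}. \tag{10}
$$

In analogy with $h$ and $S$, put $g(y,\theta):=\log|X_k(e^{\pi\kappa})|$ for $k-1<\theta<k$, and $G(y,\theta):=\int_0^\theta g(y,\theta')\,d\theta'$. Let $\Sigma'$ be $\Sigma$ with the ray $\{y\ge0,\ \theta=\ell\}$ removed.

**Lemma 6.** *(a) The function $G$ is continuous on $\overline\Sigma$, harmonic in $\Sigma'$, and zero for $\theta\in\{0,n\}$.*

*(b) We have $0\le G_y\le\pi$. Moreover, $G_y(y,\ell)=\pi$ if and only if $y\ge0$.*

*(c) For $y\ge0$, the numbers $e^{g(y,\ell+)}\le e^{g(y,\ell-)}$ are the two positive solutions of $(1+s)^n=ce^{\pi y}s^{n-\ell}$.*

*(d) Let $k\in[1,n-1]$ and $y_*\in\mathbb R$. At $w=(-1)^{k-1}e^{\pi y_*}$,*

$$
\log|X_1\cdots X_k|=\int_{\mathbb R}K(y)G(y+y_*,k)\,dy.
$$

*At $w=(-1)^ke^{\pi y_*}$, we have $|X_k|=|X_{k+1}|$ provided that $k\ne\ell$.*

*Proof.* On the upper half-plane, consider the Schwarz–Christoffel map

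$$
\chi(X):=\frac{n\log(X-1)-(n-\ell)\log X-\log c}{\pi},\qquad \chi'(X)=\frac{\ell X+n-\ell}{\pi X(X-1)}.
$$

It maps $(1,\infty)$ onto the line $\theta=0$ and $(0,1)$ onto the line $\theta=n$. It maps $(-\infty,-s_0]$ and $[-s_0,0)$ onto the lower and upper sides of the ray, respectively. Thus it is a conformal map onto $\Sigma'$. Its inverse $X(\kappa)$ solves (10) with $w=e^{\pi\kappa}$, and

$$
\frac{d\log X}{d\kappa}=\frac{\pi(X-1)}{\ell X+n-\ell}
$$

has positive imaginary part. Hence $|X(\kappa)|$ is strictly decreasing in $\theta$, and its only jump, across the ray, is downward.

Let $w$ be nonreal with $|w|=e^{\pi y}$. Each interval $(k-1,k)$ contains one $\theta$ with $e^{\pi\kappa}\in\{w,\bar w\}$, and then $X(\kappa)$ or its conjugate solves (10). This produces $n$ roots with strictly decreasing moduli. Therefore $g=\log|X(\kappa)|$. This proves (c). It also proves the last claim of (d), since $X(\kappa)$ is continuous across $\theta=k$ for $k\ne\ell$.

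The function $\arg X(\kappa)$ extends continuously to $\overline\Sigma$. It equals $0$ on the boundary lines, equals $\pi$ on the ray, and lies strictly between these values elsewhere. As in Proposition 1(b), $G_y=\arg X$. This gives (b) and shows that $G$ is harmonic in $\Sigma'$. The analogue of (9) and the identity $|X_1\cdots X_n|=1$ give $G(y,n)=0$.

Finally, at $w=(-1)^{k-1}e^{\pi y}$,

$$
\log|X_k|=g(y,(k-1)+)>g(y,(k+1)-)=\log|X_{k+1}|.
$$

Also, $|g|\le C(1+|y|)$ by (10). The proof of Proposition 1(d) therefore applies, after a translation by $y_*$. ∎

### 4.2 The majorization theorem

**Theorem 1.** *Let (5) be closed, let $\ell\in[1,n-1]$, and let $\mu_1,\dots,\mu_n$ be the multipliers at the twist $(-1)^\ell$. Suppose that $m:=|\rho_\ell((-1)^\ell)|/\pi$ is positive and that $|\mu_{\ell+1}|\le1\le|\mu_\ell|$. Put $\delta:=\mathcal D^{1/(nm)}$, and let $\xi_1,\dots,\xi_n$ be the roots of (3). Then*

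$$
|\mu_1\cdots\mu_k|\ge|\xi_1\cdots\xi_k|^m\qquad\text{for all }k\in[1,n],
$$

*with equality for $k=n$.*

The condition $|\mu_{\ell+1}|\le1\le|\mu_\ell|$ is a normalization. It can always be arranged by adding one constant to all the $d_j$.

*Proof of Theorem 1.* Define

$$
U(y,\theta):=\frac1mS(\pm y,\theta)-\theta\log\delta,
$$

where the sign is that of $\rho_\ell((-1)^\ell)$. By Proposition 1, $U$ is superharmonic, concave in $\theta$, and zero for $\theta\in\{0,n\}$. In particular, $U\ge0$. Lemma 4 gives $U_y(0,\ell)=\pi$, so convexity in $y$ yields

$$
U(y,\ell)\ge U(0,\ell)+\pi y. \tag{11}
$$

*Step 1: comparison.* Choose $y_0$ such that $G(0,\ell)+\pi y_0=U(0,\ell)$, and let

$$V(y,\theta):=U(y,\theta)-G(y+y_0,\theta).$$

By (11) and Lemma 6(b), $V\ge0$ on the ray $\{y\ge-y_0,\ \theta=\ell\}$. The function $V$ is superharmonic off this ray, vanishes on the boundary lines, and satisfies $V\ge-C(1+|y|)$.

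For $\eta>0$, add to $V$ the positive harmonic function $\eta\cosh(y/n)\cos(\theta/n)$. The sum tends to $+\infty$ as $|y|\to\infty$, so it is nonnegative by the minimum principle. Letting $\eta\to0$ gives $V\ge0$ on $\overline\Sigma$.

*Step 2: the position of the ray.* If $y_0<0$, then Lemma 6(b) gives $G(y_0,\ell)>G(0,\ell)+\pi y_0$, that is, $V(0,\ell)<0$. Hence $y_0\ge0$, and then $V(0,\ell)=0$.

So $V(0,\cdot)$ has a minimum at $\ell$. Comparing its one-sided derivatives and using (6), we obtain

$$
g(y_0,\ell+)\le\frac{\log|\mu_{\ell+1}|}{m}-\log\delta\le-\log\delta\le\frac{\log|\mu_\ell|}{m}-\log\delta\le g(y_0,\ell-).
$$

Thus $1/\delta$ lies between the two solutions in Lemma 6(c) for $y=y_0$. Define $y_*$ by $ce^{\pi y_*}=(1+\delta)^n/\delta^\ell$, so that $1/\delta$ is itself a solution for $y=y_*$. It follows that $0\le y_*\le y_0$. Since $G_y\ge0$,

$$
U(y,\theta)\ge G(y+y_*,\theta). \tag{12}
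$$

*Step 3: the multipliers.* At $w=(-1)^\ell e^{\pi y_*}$, the substitution $X=-\xi/\delta$ turns (10) into (3). Hence $|\xi_k|=\delta|X_k(w)|$. By Lemma 6(c),

$$
|\xi_\ell|\text{ and }|\xi_{\ell+1}|\text{ are the two positive roots of (3), and one of them is }1. \tag{13}
$$

Let $e_k:=\frac1m\log|\mu_1\cdots\mu_k|-\log|\xi_1\cdots\xi_k|$. Then $e_0=e_n=0$. For $k\in[1,n-1]$ there are three cases.

*Case 1: $k-\ell$ is odd.* Integrate (12) against $K$ along $\theta=k$. Proposition 1(d), Lemma 6(d), and the evenness of $K$ give $e_k\ge0$.

*Case 2: $k-\ell$ is even and nonzero.* By Lemma 6(d), $|\xi_k|=|\xi_{k+1}|$. Hence $2e_k-e_{k-1}-e_{k+1}=\frac1m\log|\mu_k/\mu_{k+1}|\ge0$, and so $e_k\ge0$.

*Case 3: $k=\ell$.* We use (13). If $|\xi_\ell|=1$, then $e_\ell\ge e_{\ell-1}\geq0$ because $|\mu_\ell|\ge1$. If $|\xi_{\ell+1}|=1$, then $e_\ell\ge e_{\ell+1}\geq0$ because $|\mu_{\ell+1}|\le1$. ∎

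## 5 Applications to nonlinear systems

**Definition 2.** A *ring system of sign $\epsilon\in\{-1,1\}$* is a system $\dot x=f(x)$, with $f$ of class $C^1$ on an open convex set $\Omega\subseteq\mathbb R^n$, whose Jacobian satisfies (1) throughout $\Omega$. A *closed orbit* is the orbit of a nonconstant periodic solution.

The sign $-1$ gives the 2-cooperative systems, and the sign $+1$ gives the cooperative rings.

### 5.1 Closed orbits

We first show that the closedness assumption of Theorem 1 holds automatically.

**Lemma 7.** *If (5) has a nonzero real $T$-periodic solution $z$ with twist $\pm1$ and $\int_0^Tz\,dt=0$, then (5) is closed.*

*Proof.* Otherwise $a_p\equiv0$ and $b_q\equiv0$ for some $p,q$. By periodicity we may take $q\ge p+n$. Then $(z_p,\dots,z_q)$ is a nonzero solution of a finite tridiagonal system. Form the digraph whose arcs are the couplings that do not vanish identically. Its strongly connected components are intervals.

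Choose a component $I$ on which $z\not\equiv0$, while $z\equiv0$ on every component that feeds into it. The restriction $z_I$ solves a tridiagonal Metzler system in which no coupling between neighbors vanishes identically.

If $|I|=1$, then $z_I$ never vanishes. If $|I|>1$, Lemma 1 applies for every $k\in[1,|I|-1]$. Since $z_I(t)$ is an eigenvector of the period map, it follows that $s^+(z_I(t))=s^-(z_I(t))$. So the first entry of $z_I$ never vanishes. Both cases contradict the zero mean. ∎

**Theorem 2.** *Let $x(t)$ be a nonconstant periodic solution, of minimal period $T$, of a ring system of sign $\epsilon$. There is a unique $\ell\in[1,n-1]$, called its level, such that $(-1)^\ell=\epsilon$ and*

$$
\ell-1\le s^-(\dot x(t))\le s^+(\dot x(t))\le\ell\qquad\text{for all }t.
$$

*Let $\delta:=\exp\big(\frac1{2n}\int_0^T\operatorname{div}f(x(t))\,dt\big)$. Then the Floquet multipliers of the orbit and the roots of (3) satisfy (4), with equality for $k=n$.*

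*Proof.* The variational equation has the form (5) with twist $\epsilon$, and $\dot x$ is a nonzero periodic solution with zero mean. By Lemma 7, the equation is closed. Hence $\dot x\in E_\ell(\epsilon)$ for some $\ell$, and $1\in\{\mu_\ell,\mu_{\ell+1}\}$. Since $\dot x_1$ has a zero, $\ell\notin\{0,n\}$. Lemma 2(b) gives the bounds on the sign variations, and the parity condition makes $\ell$ unique.

For $0<s<T$, the chord $z(t):=x(t+s)-x(t)$ is also nonzero and periodic with zero mean. It solves the linear system with matrix $\int_0^1J(x(t)+rz(t))\,dr$, which satisfies (1). By Lemmas 7 and 2(b), $(z_1,z_n)$ never vanishes. The same is true of $(\dot x_1,\dot x_n)$.

Thus $\hat x=x_1-\mathrm i\epsilon x_n$ is a regular simple closed curve. (For strongly 2-cooperative systems, the injectivity of this projection is due to Weiss and Margaliot (2021).) By the theorem of turning tangents (Hopf, 1935), its tangent turns through $\pm2\pi$ in one period. So $\rho_\ell(\epsilon)=\pm2\pi$, and Theorem 1 applies with $m=2$. ∎

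### 5.2 Extremal systems

The following construction is modeled on relay networks (Glass and Pasternack, 1978), in which a perturbation passes from one variable to the next only at switching times.

**Theorem 3.** *Let $\ell\in[1,n-1]$ and $\delta_1,\dots,\delta_n>0$. There is a $C^\infty$ ring system on $\mathbb R^n$, of sign $\epsilon=(-1)^\ell$, with a closed orbit of level $\ell$ whose multipliers are the squares of the roots of*

$$
\prod_{j=1}^n(\xi+\delta_j)=\xi^{\,n-\ell}\prod_{j=1}^n(1+\delta_j). \tag{14}
$$

*In particular, for every $\delta>0$, the choice $\delta_1=\dots=\delta_n=\delta$ gives equality in (4) for all $k$.*

*Proof.* Put $\tau:=\pi\ell/n$ and fix $\sigma>0$ with $2\sigma<\min\{\tau,\pi-\tau\}$. For each $j\in[1,n]$, let $\beta_j\ge0$ be smooth and $\pi$-periodic, equal to $1$ near $\pi/2$, and supported within distance $\sigma$ of $\pi/2+\pi\mathbb Z$.

*The vector field.* For $|x|<1$, let $\beta_j^+(x):=\beta_j(\arcsin x)$ and $\beta_j^-(x):=\beta_j(\pi-\arcsin x)$. Choose $r_0>0$ such that all these functions equal $1$ when $\sqrt{1-x^2}\le r_0$. Choose a smooth function $\omega$ supported in $(-r_0,r_0)$ with

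$$
\omega(0)=0,\qquad\omega'(0)=1,\qquad-1/\max_{j,s}\beta_j(s)\le\omega'\le1 .
$$

Set $\Gamma_j(v,x):=v$ for $|x|\ge1$. For $|x|<1$, set

$$
\Gamma_j(v,x):=v+\sum_\pm\big(\beta_j^\pm(x)-1\big)\,\omega\big(v\mp\sqrt{1-x^2}\big).
$$

The function $\Gamma_j$ is smooth. The two summands have disjoint supports, so $\partial_v\Gamma_j\ge0$. At $(v,x)=(\cos s,\sin s)$ we have $\Gamma_j=\cos s$ and $\partial_v\Gamma_j=\beta_j(s)$. Hence

$$
\dot x_j=\Gamma_j\Big(\frac{x_{j-1}-x_j\cos\tau}{\sin\tau},\,x_j\Big),\qquad j\in[1,n],\qquad x_0:=\epsilon x_n,
$$

is a ring system of sign $\epsilon$. It has the solution $x_j=\sin(t-j\tau)$, of minimal period $2\pi$. For generic $t$, the sequence $\cos(t-j\tau)$, $j\in[0,n]$, has exactly $\ell$ sign changes. So the level is $\ell$.

*The variational equation.* Write $s=t-j\tau$. The variational equation is (5) with

$$
a_j=\frac{\beta_j(s)}{\sin\tau},\qquad b_j=0,\qquad d_j=(\beta_j(s)-1)\tan s-\beta_j(s)\cot\tau .
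$$

The formula for $d_j$ follows because $z_j=\cos s$ is a solution. All the coefficients are $\pi$-periodic.

The integral $\int_0^\pi d_j\,dt$ is affine in $\beta_j$. It increases when we add to $\beta_j$ a nonnegative bump supported slightly to the left of $\pi/2$, and decreases for a bump slightly to the right. We may therefore choose $\beta_j$ so that $\exp\int_0^\pi d_j\,dt=\delta_j$.

*The multipliers.* The coefficient $a_j$ vanishes outside the windows of radius $\sigma$ about the times $t_{j,r}:=\pi/2+j\tau+r\pi$, $r\in\mathbb Z$. Window $(j,r)$ lies strictly between windows $(j-1,r)$ and $(j-1,r+1)$. Put $Z_{j,r}:=z_j(t_{j,r}+\sigma)$. Variation of constants gives

$$
Z_{j,r}=\delta_jZ_{j,r-1}+\alpha_jZ_{j-1,r},
$$

where $\alpha_j>0$ depends on neither $r$ nor the solution.

Suppose that $z\ne0$ has twist $w$ and satisfies $z(t+\pi)=Xz(t)$. Since $t_{0,0}=t_{n,-\ell}$, we have

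$$
(X-\delta_j)Z_{j,0}=\alpha_jXZ_{j-1,0},\qquad Z_{0,0}=wX^{-\ell}Z_{n,0}.
$$

If one $Z_{j,0}$ vanished, all would vanish. Each $z_j$ would then be zero outside its windows, and consequently inside them too. So we may multiply these relations and cancel, obtaining

$$
\prod_{j=1}^n(X-\delta_j)=w\,\alpha_1\cdots\alpha_nX^{n-\ell}.
$$

For nonreal $w$, the time-$\pi$ map has $n$ distinct eigenvalues by Lemma 3(a), so this is its characteristic equation. By continuity, the same holds at $w=\epsilon$.

Now put $X=-\xi$. The solution $\dot x$ supplies the root $\xi=1$, so $\prod\alpha_j=\prod(1+\delta_j)$, and we obtain (14). The monodromy matrix is the square of the time-$\pi$ map. ∎

**Remark 1.** Replacing $\Gamma_j$ by $(1-\eta)\Gamma_j+\eta v$, with $0<\eta<1$, preserves the orbit and makes all $n$ couplings strictly monotone. The multipliers converge as $\eta\to0$. Thus (4) cannot be improved for strongly 2-cooperative systems, or for the monotone cyclic feedback systems of Mallet-Paret and Smith (1990).

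### 5.3 Explicit consequences

**Corollary 1.** *For a closed orbit of level $1$ of a ring system, let $\nu:=\mu_1\mu_2>0$ be the leading nontrivial multiplier. Then*

$$
\frac1\delta\ \ge\ \sum_{r=1}^{n-1}\nu^{-r/(2n)}. \tag{15}
$$

*Every closed orbit of a ring system with no multiplier outside the closed unit disc has level $1$ and satisfies*

$$
\int_0^T\operatorname{div}f(x(t))\,dt\le-2n\log(n-1).
$$

*For every $n\ge3$, some such orbit attains equality.*

*Proof.* For $\ell=1$ and $\xi=\zeta^n$ with $\zeta>0$, equation (3) becomes $\zeta^{n-1}(\zeta-1)=\delta(\zeta^{n-1}-1)$. Hence the positive roots of (3) are $1$ and $\zeta^n$, where $\zeta$ is the unique positive solution of

$$\sum_{r=1}^{n-1}\zeta^{-r}=\frac1\delta.$$

By (13), inequality (4) with $k=2$ says that $\nu\ge\zeta^{2n}$. This is (15).

If $\ell\ge2$, then $|\mu_{\ell-1}|>|\mu_\ell|\ge1$. So an orbit with no multiplier outside the closed unit disc has $\ell=1$ and $\nu\le1$, and (15) gives $\delta\le1/(n-1)$. Theorem 3 with $\ell=1$ and all $\delta_j=1/(n-1)$ gives equality, with $\mu_1=\mu_2=1$. ∎

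**Remark 2.** The linear ring $\dot x_j=x_{j-1}-\cos(\pi/n)x_j$, with $x_0=-x_n$, lies on the boundary of the secant criterion. Its neutrally stable closed orbits have $\int_0^T\operatorname{div}f\,dt=-2\pi n\cot(\pi/n)\sim-2n^2$. By Corollary 1, nonlinear rings can reduce the magnitude of this integral to $2n\log(n-1)$, but no further, without acquiring an unstable multiplier.

**Corollary 2.** *Two numbers are the nontrivial multipliers of a closed orbit of some $C^1$ competitive system on an open convex subset of $\mathbb R^3$ if and only if they are positive and, when labeled so that $\nu'\le\nu$, satisfy (2).*

*Proof.* Replacing $x_2$ by $-x_2$ identifies these systems with the ring systems of sign $-1$, and every closed orbit has level $1$. The nontrivial multipliers are $\nu=\mu_1\mu_2>0$ and $\nu'=\mu_3=\delta^6/\nu$. Multiplying (15) by $\nu^{1/6}$ gives (2).

Conversely, fix $\delta>0$. On the curve $\nu\nu'=\delta^6$, inequality (2) reads $s^2+\delta s\le\delta$ with $s=(\nu')^{1/6}$. It therefore describes an interval $0<\nu'\le\nu'_{\max}$.

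Apply Theorem 3 with $\ell=1$ and $(\delta_1,\delta_2,\delta_3)=(\delta/r,\delta,\delta r)$, where $r\ge1$. The product of the multipliers is always $\delta^6$. At $r=1$ the smallest multiplier is $\nu'_{\max}$. The difference between the two sides of (14) changes sign on $(-\delta/r,0)$, so the smallest multiplier tends to zero as $r\to\infty$. By continuity, it takes every value in the interval. ∎

**Corollary 3.** *Every closed orbit of level $\ell$ of a cooperative ring satisfies $\mu_1>(1+\delta)^{2n/\ell}$. If, in addition, $\partial f_j/\partial x_j\ge-\alpha$ along the orbit for all $j$, then*

$$
\log\mu_1>\frac{2n}{\ell}\log\big(1+e^{-\alpha T/2}\big).
$$

*Proof.* Here $\ell$ is even and $\mu_1>0$. A number $-r$ solves (3) exactly when

$$(r-\delta)^n-(1+\delta)^nr^{n-\ell}=0.$$

The left side is negative at $r=(1+\delta)^{n/\ell}>\delta$ and positive for large $r$. Hence $|\xi_1|>(1+\delta)^{n/\ell}$, and (4) with $k=1$ gives the first claim. The bound on the diagonal gives $\delta\ge e^{-\alpha T/2}$. ∎

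**Example 2.** Consider a divergence-free cooperative ring with $n=4$. Every closed orbit has $\ell=2$ and $\delta=1$, so (3) becomes $(\xi-1)^2(\xi^2+6\xi+1)=0$. Therefore $\mu_1\ge(1+\sqrt2)^4\approx33.97$, however weak the couplings are.

## 6 Conclusion

The sign pattern of a ring system constrains the multipliers of its closed orbits numerically, even though the diagonal and the sizes of the couplings are arbitrary. For given dimension, level, and volume change per period, there is a least spread list of multiplier moduli in the order of log-majorization. It is determined by (3) and attained by a smooth unidirectional ring.

For $n=3$, the inequalities describe all the multipliers that occur. For $n\ge4$, we have determined the least element but not the whole set, and describing that set remains open. Another question is whether a similar bound holds for loops with delay, where the determinant of the period map is no longer available as a normalization.

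## Appendix

*Proof of Lemma 5.* Let

$$
\psi(y,\theta):=\frac1{4\pi}\log\frac{\cosh\pi y-\cos\pi\theta}{\cosh\pi y+1}.
$$

The numerator is $2|\sinh(\pi\kappa/2)|^2$ and the denominator is $2\cosh^2(\pi y/2)$. Hence, in $|\theta|<1$, the distribution $\Delta\psi$ is the unit mass at the origin minus the function $\frac12K(y)$.

Apply Green's formula to $F$ and $\psi$ on $|\theta|<1-\eta$. The interior gradient estimate gives $|\nabla F|=O(\eta^{-1}e^{\lambda|y|})$ there. The ends of the strip contribute nothing, because $\psi$ and $\psi_y$ are $O(e^{-\pi|y|})$ as $|y|\to\infty$.

On the lines $|\theta|=1-\eta$, we have $\psi=O(\eta^2e^{-\pi|y|})$ and $\psi_\theta=O(\eta e^{-\pi|y|})$. Therefore

$$
F(0,0)-\frac12\int_{\mathbb R}\int_{-1+\eta}^{1-\eta}K(y)F(y,\theta)\,d\theta\,dy=O(\eta).
$$

Letting $\eta\to0$ completes the proof. ∎
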